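# Distributed Single-Source Shortest Paths within a Factor of $n^{0.04}$ of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for exact single-source shortest paths (SSSP) in the Broadcast CONGEST model, for directed graphs with polynomially bounded non-negative integer weights. On a network with $n$ nodes and diameter $D$, the best previous bound is $\tilde O(\sqrt n+D+n^{2/5+o(1)}D^{2/5})$ rounds. It exceeds the lower bound of $\tilde\Omega(\sqrt n+D)$ polynomially when $D=n^\delta$ with $1/4<\delta<2/3$. We improve it by a polynomial factor for every such $\delta$. For $D=\sqrt n$ the number of rounds drops from $n^{0.6+o(1)}$ to $O(n^{0.54})$, and for every $D$ it is $O(n^{0.04}(\sqrt n+D))$. The bounds follow from a new trade-off between rounds and total communication in the blackboard model.

## 1 Introduction

This paper is about computing exact distances from one source in the CONGEST model. The $n$ nodes of a network of unweighted diameter $D$ exchange $O(\log n)$-bit messages in synchronous rounds. The problem needs $\tilde\Omega(\sqrt n+D)$ rounds when $D$ is at least logarithmic [PR00].

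Elkin [Elk17] gave the first sublinear algorithm. Ghaffari and Li [GL18] and Forster and Nanongkai [FN18] improved it for polynomially bounded integer weights, and their algorithms also handle directed graphs. The main theorems of [FN18] give $\tilde O(\sqrt{nD})$ and $\tilde O(\sqrt nD^{1/4}+n^{3/5}+D)$ rounds. Chechik and Mukhtar [CM20] removed the term $n^{3/5}$. Cao, Fineman and Russell [CFR21] then computed approximate distances in
$$\tilde O\big(\sqrt n+D+n^{2/5+o(1)}D^{2/5}\big)\tag{1}$$
rounds. Rozhoň, Haeupler, Martinsson, Grunau and Zuzic [RHM+23] and Cao and Fineman [CF23] reached (1) for exact distances. To our knowledge, no better bound has been published for general networks, even for directed reachability.

### 1.1 Our Results

For $X,Y\ge0$ let
$$F(X,Y)=\begin{cases}2(\sqrt X+\sqrt Y)^2&\text{if }X\le Y,\\ (\sqrt[3]X+\sqrt[3]Y)^3&\text{if }X\ge Y.\end{cases}$$
For $1/4\le\delta\le2/3$ let $\tau(\delta)$ be the solution of $F(2\tau-1,\tau-\delta)=1-\tau$. For other $\delta$ let $\tau(\delta)=\max(1/2,\delta)$.

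**Theorem 1.1.** *Fix $\epsilon>0$. In the Broadcast CONGEST model with $D=n^\delta$, a randomized algorithm solves exact SSSP in directed graphs with polynomially bounded non-negative integer weights in $O(n^{\tau(\delta)+\epsilon})$ rounds, with high probability. We have $\tau(\delta)<\frac25(1+\delta)$ for $1/4<\delta<2/3$, and $\tau(\delta)<\max(1/2,\delta)+0.0399$ for all $\delta$.*

Thus we improve (1) for every $\delta$ at which it is polynomially above the lower bound. The table compares the exponents of $n$.

| $\delta$ | $1/3$ | $0.4$ | $0.5$ | $0.6$ |
|---|---|---|---|---|
| [FN18] | 0.600 | 0.600 | 0.625 | 0.650 |
| Bound (1) | 0.533 | 0.560 | 0.600 | 0.640 |
| Theorem 1.1 (rounded up) | 0.504 | 0.513 | 0.540 | 0.604 |
| Lower bound | 0.500 | 0.500 | 0.500 | 0.600 |

Most of the work takes place in the blackboard model, where every message is seen by all nodes.

**Theorem 1.2.** *Fix $\epsilon>0$, and let $\mu,\rho\in[0,1]$ satisfy $F(\mu,\rho)\ge1$. In the blackboard model with shared randomness, exact SSSP in a directed $k$-node graph with polynomially bounded non-negative integer weights can be solved with high probability in $O(k^{\rho+\epsilon})$ rounds with $O(k^{1+\mu+\epsilon})$ bits in total.*

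For example, $\mu=\rho=1/8$ is possible. Bound (1) corresponds to the trade-off $\mu+2\rho=1$. Both theorems use the unlimited local computation that the models allow.

### 1.2 Further Related Work

Bound (1) rests on the shortcut and hopset constructions of Fineman [Fin18], Jambulapati, Liu and Sidford [JLS19], and Cao, Fineman and Russell [CFR20]. Hoppenworth, Li, Mahabadi and Tarnawski [HLMT26] recently obtained an $n^{1/3+o(1)}$-pass semi-streaming algorithm by evaluating the edges of such a hopset on demand. Spencer [Spe97] and Hair, Li, Li and Zhang [HLLZ26] recompute auxiliary information during a parallel shortest-path computation. We also postpone part of the preprocessing until the search is running.

### 1.3 Overview of Techniques

The framework of [FN18] reduces the problem to SSSP on a small skeleton graph, which we solve on a simulated blackboard. We build an *index* that lets a Dijkstra-like search advance quickly. Progress is measured by *thickness*: the largest number of nodes on short paths between two given nodes. There are three ideas.

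First, suppose we know the distances to and from $K$ random pivots. A search can then ignore nodes that it reaches early through a pivot. It can also ignore nodes that lie just before a pivot it has not yet reached. The remaining nodes form graphs that are $K$ times thinner, and the search builds new indexes for them as it goes. Preprocessing needs many searches, but they are short and run in parallel. The main search is long, but there is only one. So one branch of the recursion pays in communication, the other pays in rounds, and both get thinner graphs.

Second, we can often afford more than $K$ pivots, because earlier pivots determine most distances from a new one. If a node has $1/T$ of its distances undetermined, it is expensive as a pivot. We show that such nodes are covered by thin *parts*, between which a short path switches only about $T$ times. The parts do not depend on the search, so we index them in advance.

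Third, a path may alternate between the two kinds of nodes, and cutting it at each alternation would cancel the gain. We therefore let the indexes built during a search use the indexes of the parts as black boxes. Balancing the costs gives the function $F$.

Several ingredients are known. Classifying nodes by random pivots, the pairwise counting argument in Case 2 of Lemma 4.2, and bootstrapping from shorter searches come from [Fin18, JLS19, CFR20]. Bounding distances through pivots is the landmark method [GH05], and pruning searches by earlier landmarks appears in [AIY13]. We also use sparse covers [AP90], the logarithmic method [BS80], and the reduction from exact to approximate distances of [KS97, RHM+23].

### 1.4 Organization

Section 2 gives definitions and tools. Section 3 states the main lemma and describes the construction schematically. Section 4 implements it on the blackboard, and Section 5 derives both theorems. Two routine proofs are in the appendix.

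## 2 Preliminaries

### 2.1 Models and Problem Formulation

In the *Broadcast CONGEST model*, each node sends one $O(\log n)$-bit message per round, the same to all its neighbors. Each edge of the directed input graph lies on a bidirectional link, and both ends know its weight. Every node must learn its distance from the source $s$.

In the *blackboard model*, each of the $k$ nodes knows its incoming and outgoing edges. In a round, each node may write any number of $O(\log k)$-bit words, possibly none, and all nodes read them. The *volume* is the total number of words written.

### 2.2 Notation and Terminology

Fix $0<\epsilon\le1/4$. A small constant $\xi$, the reciprocal of an integer, is fixed in Lemma 3.2. By adding isolated nodes, we assume that $k$ is large and that $\Lambda=k^\xi$ is a power of two. The exponents hidden by $\tilde O$, $\operatorname{poly}$ and $\operatorname{polylog}$ may depend on $\epsilon$. Until Section 5, input weights are integers in $[k^5,\operatorname{poly}(k)]$. A *radius* is a power of two in $[k^4,\operatorname{poly}(k)]$.

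All guarantees hold with high probability. We often use the following fact. If elements are sampled independently with probability $p$, then among $\operatorname{poly}(k)$ sets fixed beforehand, every set that misses the sample has size $O(p^{-1}\log k)$.

We write $w(P)$ for the weight of a path and $d$ for distance. A *split* of $P$ partitions its node sequence into consecutive *segments*. The edges between segments are *joints*. Greedily, $P$ splits into at most $1+w(P)/\ell$ segments of weight at most $\ell$.

**Graphs.** Our graphs have size $\operatorname{poly}(k)$. They arise from the input by rules known to everyone: copying and deleting nodes and edges, and increasing weights. Each input node acts for its copies. An edge is *public* once the input edge it stems from has been written on the blackboard. Each graph $H$ has a commonly known set of *live* nodes, which includes both ends of every non-public edge. We write $|H|$ for the number of live nodes.

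**Searches.** A *search* on a graph $H'$ follows a clock $\theta=0,1,2,\dots$ up to a polynomial horizon. Clock time measures distance, not rounds. Each node $v$ is *reached* at most once, at a commonly known time $t(v)\le\infty$. At each time, the caller may first declare any nodes reached. The search then communicates and may schedule nodes to be reached later.

The search must be *sound*: it schedules $v$ for time $\theta$ only if it has a public path $P$ in $H'$ from a reached node $u$ to $v$ with $t(u)+w(P)\le\theta$. It has *radius* $r$ and *accuracy* $\eta$ if, within the horizon, every path $P$ from $u$ to $v$ satisfies
$$t(v)\le t(u)+w(P)+\eta\,(w(P)+r).\tag{2}$$
We call $t(v)-t(u)-w(P)$ the *delay* on $P$.

A *mode* is a pair $(X,Y)$ of non-negative multiples of $\xi$. A search of radius $r$ runs in this mode if

- its total volume is $\tilde O(k^X|H'|)$, and
- at time $\theta$ it spends $\tilde O(k^{Y+\epsilon}\gcd(\theta,r)/r)$ rounds.

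Advancing the clock by $\tilde O(r)$ then takes $\tilde O(k^{Y+\epsilon})$ rounds. Several searches can run *jointly*: they share the clock, and a node reached in one is declared reached in all. Their volumes add, and at each time they communicate in parallel.

The simplest search is $\mathrm{Relax}(\ell)$, where $\ell$ is a power of two. At each multiple $\theta$ of $\ell$, every unreached node $v$ that has an edge $(u,v)$ with $t(u)+w(u,v)\le\theta$ is scheduled for time $\theta+1$. If $v$ is live, it writes one such edge. The volume is $O(|H'|)$, and the delay is at most $\ell$ per edge.

**Indexes.** An *index* $\mathcal D$ for $H$ is information on the blackboard. Let $\mathrm{Pub}(\mathcal D)$ be the set of edges of $H$ that are public when $\mathcal D$ is completed. The index must provide a search, of a stated radius and accuracy, on every spanning subgraph $H'$ of $H$ that contains $\mathrm{Pub}(\mathcal D)$, and on the reverse of $H'$. It *supports* a mode if all these searches can run in that mode.

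**Instances.** An *instance of radius $r$* is a graph $H$ whose nodes are partitioned into a *core* and *blocks*. Each block $C$ comes with an index $\mathcal D_C$ of radius $r_C\in\{r,r/\Lambda,r/\Lambda^2,\dots\}$, subject to two conditions:

- $H[C]$ is a copy of a graph on which $\mathcal D_C$ provides a search;
- every edge with exactly one end in $C$ has weight at least $r_C$.

The instance $H_{\le r'}$ is obtained by deleting the blocks of radius greater than $r'$. For a node set $S$, the instance $H|S$ is obtained by deleting the core nodes outside $S$ and the edges with an end outside $S$, except that all edges of the sets $\mathrm{Pub}(\mathcal D_C)$ are kept. Only nodes of $S$ remain live.

A node set $U$ has *thickness $x$ at distance $\ell$* if for all $u,v\in U$, only $\tilde O(x)$ nodes $q\in U$ satisfy $d(u,q)\le\ell$ and $d(q,v)\le\ell$.

### 2.3 Toolkit

#### 2.3.1 Reduction to a Skeleton Graph

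**Theorem 2.1** ([FN18], Theorem 2.1, Lemma 3.1 and Section 4). *For $1\le h\le n$, exact directed SSSP with polynomially bounded non-negative integer weights can be solved with high probability in $O(\log n)$ phases. Each phase takes $\tilde O(h+n/h+D)$ Broadcast CONGEST rounds plus one exact SSSP computation on a skeleton graph. That graph is directed, has $\tilde O(n/h)$ commonly known nodes, and has non-negative integer weights bounded by $\operatorname{poly}(n)$.*

We need both ends of a skeleton edge $(x,y)$ to know its weight. The method of [Nan14] used there computes this weight at $y$ as a fixed function of truncated $x$–$y$ distances under deterministically rounded weights. Its randomness only schedules messages. Running it on the reversed graph therefore gives the same weight to $x$.

#### 2.3.2 A Potential Function

We use a version of $F$ that vanishes on the axes. The proof is in Appendix B.

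**Lemma 2.2.** *There is a continuous, concave, non-decreasing function $\Phi$ on $[0,\infty)^2$ that is homogeneous of degree one, vanishes on both axes, and satisfies $\Phi\ge(1-2\epsilon)F$ on $[\epsilon,2]^2$. Off the axes it has continuous positive derivatives $\alpha=\partial_X\Phi$ and $\beta=\partial_Y\Phi$, and with $z=\beta/\alpha$,*
$$(\beta-z-1-x)\,x<z\qquad\text{for all }0\le x\le z.\tag{3}$$

Write $(X,Y)\preceq(X',Y')$ if $X'\le X$, $Y'\ge Y$ and $\Phi(X',Y')\ge\Phi(X,Y)$. This relation is transitive. Also, for $0\le h\le Y$,
$$(X,Y)\preceq(X',Y')\quad\text{implies}\quad(X,Y-h)\preceq(X',Y'-h).\tag{4}$$
Indeed, by concavity and homogeneity, $\partial_Y\Phi$ is a non-decreasing function of $X/Y$. So subtracting $h$ lowers $\Phi$ at $(X',Y')$ by no more than at $(X,Y)$.

An index is *$(X,Y)$-fast up to $\bar Y$* if it supports every mode $(X',Y')\succeq(X,Y)$ with $Y'\le\bar Y$. An instance of radius $r$ is *$(X,Y)$-fast up to $\bar Y$* if each block of radius $rk^{-h}$ has $h\le Y$ and an index that is $(X,Y-h)$-fast up to $\bar Y$.

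By (4), such an instance $H$ is also $(X',Y')$-fast for every mode $(X',Y')\succeq(X,Y)$. Moreover, $H_{\le rk^{-h}}$ is an $(X,Y-h)$-fast instance of radius $rk^{-h}$. In both statements $\bar Y$ is unchanged.

#### 2.3.3 Splitting Paths

**Lemma 2.3.** *Let $f_0,\dots,f_B$ map the nodes of a path to $\{1,\dots,B\}$. Suppose that $f_{j-1}(v)\le f_j(u)$ whenever $u$ equals or precedes $v$. Then the path splits into at most $B$ segments, each having some $j\ge1$ such that $f_j=j$ on the segment and $f_{j-1}=j$ on its last node.*

*Proof.* For $j=B,\dots,1$ we keep a suffix on which $f_j\le j$, and hence $f_{j-1}\le j$. If $f_{j-1}$ takes the value $j$ there, cut off the segment that ends at the last such node. On this segment $f_j=j$. On the rest $f_{j-1}\le j-1$, so nothing remains after $j=1$. ∎

A function $f$ from nodes to $[0,2r]$ is *$e$-monotone* if one of $g=f$ and $g=-f$ satisfies $g(v)\le g(u)+d(u,v)+e$ for all $u,v$. Given $M$ such functions, let $\|u-v\|$ be the largest value of $|f(u)-f(v)|$ among them.

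**Lemma 2.4.** *Let $4e\le m\le r$.*

1. *There is a family of node sets, called an $m$-cover, such that every $\|\cdot\|$-ball of radius $m$ lies in one of the sets, each set has $\|\cdot\|$-diameter $O(m\log k)$, and each node is in $O(\log k)$ sets.*
2. *Every path of weight at most $r$ splits into $O((M+1)(r/m)^2)$ segments, each within $\|\cdot\|$-distance $m$ of its first node.*

*Proof.* Item 1 is the sparse cover theorem of [AP90], which holds in every finite pseudometric. For item 2, first split the path into $O(r/m)$ pieces of weight at most $m/4$. Within a piece, each $g$ rises by at most $m/2$ from any node to any later node. Start a new segment whenever some $g$ has dropped by more than $m$ since the start of the current segment. Each function causes this $O(r/m)$ times per piece. ∎

#### 2.3.4 Enlarging the Radius

**Lemma 2.5.** *Let $H$ be an instance of radius $r$, and let $\mathcal D'$ be an index of radius $r'=rk^{-h}$ for $H_{\le r'}$. Suppose $\mathcal D'$ and the blocks have accuracy $\eta\ge1/\operatorname{polylog}k$. Together they form an index for $H$ of radius $r$ and accuracy $O(\eta)$. It supports $(X,Y)$ if $\mathcal D'$ supports $(X,Y-h)$ and each block of radius $rk^{-h'}>r'$ supports $(X,Y-h')$.*

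*Proof.* Run jointly the search of $\mathcal D'$, the searches of the blocks of radius greater than $r'$, and $\mathrm{Relax}(\Theta(\eta r'))$. This meets the bounds of mode $(X,Y)$. Consider the maximal visits of a path $P$ to these blocks. Entering $C$ costs weight at least $r_C$, so the radii of the visits sum to at most $w(P)+r$. Each visit, with its two joints and the following stretch in $H_{\le r'}$, contributes $O(\eta r_C)$ to the additive terms of (2). The total delay is $O(\eta(w(P)+r))$. ∎

## 3 Schematic Construction of an Index

In Lemmas 3.1 and 3.3, accuracy is understood as follows. For every desired accuracy $\eta\ge1/\operatorname{polylog}k$ there is an $\eta^*\ge1/\operatorname{polylog}k$ such that the conclusion holds whenever all blocks have accuracy $\eta^*$. The polylogarithmic factors in the conclusion may depend on those in the hypothesis.

**Lemma 3.1 (Main Lemma).** *Let $(X,Y)$ be a mode with $X,Y\le2$. Let $H$ be an instance of radius $r>k^5$ that is $(X,Y)$-fast up to $Y$ and whose core has thickness $k^{\Phi(X,Y)}$ at distance $r/\Lambda$. Then an index for $H$ of radius $r$ that supports $(X,Y)$ can be built in $\tilde O(k^{Y+\epsilon})$ rounds with volume $\tilde O(k^X|H|)$.*

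Choose $0<\zeta\le1$ such that $\Phi(X,Y)\le\epsilon/2$ whenever $X,Y\le2$ and $\min(X,Y)<\zeta$. That case will be easy, so consider $X,Y\in[\zeta,2]$.

The construction passes through *states* $(a,c)$. Here $k^a$ is the current thickness, and searches must be faster than the construction by a factor of $k^c$. For a state, let $b$ be the largest multiple of $\xi$ with
$$(X,Y-c+\xi)\preceq(X-b,Y-\xi),\tag{5}$$
and let
$$\Delta=a-b-\Phi(X,Y-c).$$
Informally, we can afford $k^b$ full searches, and $k^\Delta$ is the reduction in thickness that $k^b$ pivots leave to be done.

The initial state is $(\Phi(X,Y),c_0)$. A state with $\Delta\le0$ has no successors. A state with $\Delta>0$ has the successors
$$\big(a-b-i\xi,\ c+(i+3)\xi\big)\qquad\text{for integers }i\text{ with }0\le i\xi\le\min(\Delta,b).\tag{6}$$

**Lemma 3.2.** *Let $1/c_0$ be a sufficiently large integer and $\xi=c_0^2$. Then for all $X,Y\in[\zeta,2]$, every reachable state has $c\le\zeta/2$.*

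*Proof.* Consider states with $c_0\le c\le Kc_0$, for a constant $K$ chosen below. In this proof, $o(1)$ refers to $c_0\to0$ and is uniform in $X,Y$. Evaluate $\beta$ and $z$ at $(X,Y)$. Then $b=(z+o(1))c$.

Put $\omega=\Delta/c$. Initially $\omega=\beta-z+o(1)$, which is at most a constant $\Omega$. For a successor put $x=i\xi/c$, so that $x\le\omega$ and $x\le z+o(1)$. The successor has
$$c'=(1+x+o(1))\,c,\qquad\Delta'=\big(\omega-z+(\beta-z-1)x+o(1)\big)\,c.$$
Since $x\le\omega$,
$$\omega'-\omega\le\frac{(\beta-z-1-x)x-z}{1+x}+o(1).$$
By (3) and compactness, this is at most $-\gamma$ for a constant $\gamma>0$ independent of $K$. So $\Delta\le0$ after at most $\lceil\Omega/\gamma\rceil$ steps. Each step multiplies $c$ by at most $\Omega+2$. Take $K=(\Omega+2)^{\lceil\Omega/\gamma\rceil}$, and then take $c_0\le\zeta/(2K)$ small enough. ∎

Fix such a $c_0$, with $c_0\ge2\xi$ and $\xi\le\epsilon/2$. The next lemma is the inductive step.

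**Lemma 3.3.** *Let $(X,Y)$ be a mode in $[\zeta,2]^2$, and assume Lemma 3.1 for all modes with smaller $Y$. Let $(a,c)$ be a reachable state. Let $H$ be an instance of radius $r$ that is $(X,Y-c)$-fast up to $Y-\xi$ and whose core has thickness $k^a$ at distance $\Lambda r$. Then an index for $H$ of radius $r$ that is $(X,Y-c)$-fast up to $Y-\xi$ can be built in $\tilde O(k^{Y+\epsilon})$ rounds with volume $\tilde O(k^X|H|)$.*

The construction is by induction on $r$, for all states at once. If $r\le k^5$, every edge has weight at least $r$, and $\mathrm{Relax}(\Theta(\eta r))$ works in every mode. Otherwise we perform four steps.

**Step 1.** Recursively build an index of radius $r/\Lambda$ for $H_{\le r/\Lambda}$, in the same state. Lemma 2.5 turns it into an auxiliary index $\mathcal A$ for $H$ of radius $r$. By (4) and (5), $\mathcal A$ supports $(X-b,Y-\xi)$. All searches in Steps 2 and 3 use $\mathcal A$ in this mode.

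**Step 2.** Cover $H$ by *clusters*, each with $\tilde O(k^a)$ core nodes (Lemma 4.1).

**Step 3.** In each cluster, compute pivots with their distances, and a family of *parts*, each having a *level* $i$ as in (6) (Lemma 4.2).

**Step 4.** Let $r_i=r/\Lambda^{i+3}$. For each part $S$ of level $i$, recursively build an index $\mathcal D_S$ of radius $r_i$ for $H_S=(H|S)_{\le r_i}$, in the successor state (6).

The index $\mathcal D$ consists of all this information. Section 4 implements the steps, describes the search, and completes the proof of Lemma 3.3.

*Proof of Lemma 3.1 from Lemma 3.3.* We use induction on $Y$, which takes $O(1)$ values.

Suppose $\min(X,Y)<\zeta$. A simple path of weight at most $r/\Lambda$ has $\tilde O(k^{\epsilon/2})$ core nodes, by the thickness bound for its first and last core node. So a simple path $P$ has $\tilde O(k^\epsilon)(1+w(P)/r)$ core nodes. Run jointly the search of each block of radius $rk^{-h}$ in mode $(X,Y-h)$, and $\mathrm{Relax}(\ell)$ with $\ell=r/(k^{Y+\epsilon}\operatorname{polylog}k)$. This runs in mode $(X,Y)$.

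For a large enough polylogarithmic factor, the edges entering core nodes have total delay at most $\eta(w(P)+r)$. Also $\ell\le\eta r_C$ for every block, so the visits to blocks are handled as in Lemma 2.5. The accuracy is $O(\eta)$, and we rescale $\eta$.

Otherwise, apply Lemma 3.3 in the initial state to $H_{\le rk^{-c_0}}$ with radius $rk^{-c_0}$. The thickness hypothesis holds because $\Lambda rk^{-c_0}\le r/\Lambda$. The resulting index supports $(X,Y-c_0)$, and Lemma 2.5 finishes the proof. ∎

## 4 Implementation in the Blackboard Model

Throughout this section we assume the hypotheses of Lemma 3.3. We may take the accuracy of $\mathcal A$ to be as small an inverse polylogarithm as we need.

### 4.1 Computing the Clusters

**Lemma 4.1.** *With $\tilde O(1)$ searches of duration $\tilde O(r)$ we can compute node sets, called clusters, with three properties. Each cluster has $\tilde O(k^a)$ core nodes. Each node is in $\tilde O(1)$ clusters. Every path of weight at most $r$ splits into $O(\log k)$ segments, each inside a cluster.*

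*Proof.* Choose $B=O(\log k)$ such that $H$ has fewer than $2^B$ nodes. For each $1\le j\le B$, repeat the following $O(\log k)$ times. Sample core nodes with probability $2^{-j}$, declare them reached at time $0$, and search until time $3jr$. Do this on $H$ and on its reverse. Tracing back the paths given by soundness assigns to each reached node a sampled node, its *origin*.

For each forward search, each backward search, and all nodes $p,q$, form the cluster of nodes that have origin $p$ in the first search and origin $q$ in the second. Its nodes $v$ satisfy $d(p,v),d(v,q)\le3Br\le\Lambda r$, so it has $\tilde O(k^a)$ core nodes. The non-core nodes form one more cluster. Each node is in $\tilde O(1)$ clusters.

Because of the last cluster, it suffices to split paths that start and end in the core. Let $O_j(v)$ be the set of core nodes $q$ with $d(v,q)\le(3j+1)r$. Apply Lemma 2.3 to $f_j(v)=1+\lfloor\log_2|O_j(v)|\rfloor$. A resulting segment from $u$ to $v$ has
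$$O_{j-1}(v)\subseteq O_j(u),\qquad|O_{j-1}(v)|\ge2^{j-1},\qquad|O_j(u)|<2^j.$$
With probability at least $1/8$, exactly one node $q$ of $O_j(u)$ is sampled, and it lies in $O_{j-1}(v)$. This event depends only on $(u,v,j)$, so for all such triples it occurs in some repetition.

In that backward search, every node of the segment is reached, since its distance to $q$ is at most $(3j-1)r$. Its origin lies in $O_j(u)$ by soundness, so it is $q$. The same argument applies to the forward searches. Take the common refinement of the two splits. ∎

### 4.2 Computing the Pivots and Parts

Fix a cluster $W$, and let $U_0$ be its set of core nodes. Let $Q$ be the spanning subgraph of $H$ with the edges of $H[W]$ and $\mathrm{Pub}(\mathcal A)$. Only nodes of $W$ are live in $Q$. A search *within* a set $S$ uses the edges of $Q[S]$ and $\mathrm{Pub}(\mathcal A)$. Its volume is $\tilde O(k^{X-b})$ times the number of live nodes of $Q$ in $S$.

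Distances now refer to $Q$, and $\bar d=\min(d,2r)$. *Labels of error $e$* for a set $Z$ of *pivots* are integers $\lambda(q,v)$ and $\lambda(v,q)$, for all $q\in Z$ and all nodes $v$, with
$$\bar d\le\lambda\le\min(\bar d+e,2r).$$
A label below $2r$ must come with a public path in $Q$ of at most that weight. The functions $\lambda(q,\cdot)$ and $\lambda(\cdot,q)$ are $e$-monotone.

Let $m=r/\operatorname{polylog}k$ be a power of two, fixed in Section 4.3. A set $A\subseteq W$ is *pivot-free* if there are no $u,v\in A$ and $q\in Z$ with $\lambda(u,q)\le m$ and $\lambda(q,v)\le m$.

**Lemma 4.2.** *In $\tilde O(k^{Y+\epsilon})$ rounds with volume $\tilde O(k^X|Q|)$ we can compute pivots $Z$ with labels of error at most $m/2$, a set $U^*\subseteq U_0$, and parts $S\subseteq W$. Each node is in $\tilde O(1)$ parts. Parts exist only if $\Delta>0$, and their levels satisfy $0\le i\xi\le\min(\Delta,b)$. Moreover:*

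- *(a) If $S$ has level $i$, the core of $H|S$ has thickness $k^{a-b-i\xi}$ at distance $r/\Lambda$ in $H|S$.*
- *(b) If $A$ is pivot-free, then $U^*\cap A$ has thickness $k^{\Phi(X,Y-c)}$ at distance $r/\Lambda$ in $Q$.*
- *(c) Every path in $H[W]$ of weight at most $r$ with a pivot-free node set has a split as follows. Each segment either has all its core nodes in $U^*$ or is assigned to a part that contains it. Only $\tilde O(\Lambda^{i+2})$ segments are assigned to parts of level $i$.*

*Proof.* Let $p_i=\min(1,k^{b-a}\Lambda^i)$. Sample $Z_0$ from $U_0$ with probability $p_0$, so that $|Z_0|=\tilde O(k^b)$. One forward and one backward search on $Q$ per pivot give labels of any desired error $e_0=r/\operatorname{polylog}k$, within the budget. Note that $H|S\subseteq Q$ for all $S\subseteq W$, because $\mathrm{Pub}(\mathcal A)$ contains the sets $\mathrm{Pub}(\mathcal D_C)$.

**Case 1: $\Delta\le b$.** Let $I=\max(0,\lceil\Delta/\xi\rceil)$, which is $O(1)$. For $i=0,\dots,I-1$ we do the following. We start from a set $U_i$, a sample $Z_i$ of $U_i$ taken with probability $p_i$, and labels of error $e_i$ for $Z_i$.

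*Undetermined distances.* Define
$$\varphi(p,v)=\min\Big(2r,\ \min_{q\in Z_i}\big(\lambda(p,q)+\lambda(q,v)\big)\Big),\qquad\psi(p,v)=\max\Big(0,\ \max_{q\in Z_i}\big(\lambda(q,v)-\lambda(q,p)\big)\Big).$$
The triangle inequality gives $\psi-e_i\le\bar d\le\varphi$. For fixed $v$, both are $e_i$-monotone functions of $p$. For all nodes $u,u',v$ and all $q\in Z_i$,
$$\varphi(u,v)-\psi(u',v)\le\lambda(u,q)+\lambda(q,u').\tag{7}$$
Let $g_i$ be a sufficiently large constant times $e_i\log k$, and let
$$R(p)=\{v:\varphi(p,v)-\psi(p,v)>g_i\}.$$
Define $\varphi'$, $\psi'$ and $R'(p)$ in the same way for the reversed graph. Call $p\in U_i$ *expensive* if $R(p)$ or $R'(p)$ has more than $|Q|/\Lambda^{i+1}$ live nodes. Let $U_{i+1}$ consist of the other nodes of $U_i$, and sample $Z_{i+1}$ from it with probability $p_{i+1}$.

*Labels for $p\in Z_{i+1}$.* For $v\notin R(p)$ use the label $\varphi(p,v)$, whose error is at most $e_i+g_i$. Each $v\in R(p)$ finds the minimum of $\varphi(p,u)+w(u,v)$ over the edges of $Q$ with $u\notin R(p)$. If $v$ is live, it writes the minimizing edge. Search within $R(p)$ until time $2r$, declaring each $v$ reached at its minimum, and declaring $p$ reached at time $0$. For $v\in R(p)$ use the label $\min(2r,t(v))$.

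By soundness, this label is at least $\bar d(p,v)$, and it comes with a public path if it is below $2r$. For the upper bound, take a shortest $p$–$v$ path of weight below $2r$. If it lies in $R(p)$, apply (2). Otherwise its last node $u\notin R(p)$ has $\varphi(p,u)\le d(p,u)+e_i+g_i$, and we apply (2) to the part after $u$. Thus the error is at most $e_{i+1}=3g_i$. The labels $\lambda(\cdot,p)$ are computed symmetrically.

The searches run in parallel, and their total volume is
$$\tilde O(k^b\Lambda^{i+1})\cdot k^{X-b}\cdot|Q|/\Lambda^{i+1}=\tilde O(k^X|Q|).$$

*Parts of level $i$.* Greedily choose $O(\Lambda^{i+1}\log k)$ *targets* such that $R(p)\cup R'(p)$ contains a target for every expensive $p$. Take a $4e_i$-cover for the functions $\varphi(\cdot,v)$, $\psi(\cdot,v)$, $\varphi'(\cdot,v)$, $\psi'(\cdot,v)$ of all targets $v$. Each set of the cover that contains an expensive node gives a part: intersect it with $W$ and remove the core nodes outside $U_i$. This needs no communication.

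To prove (a), let $p$ be an expensive node of such a set. By symmetry, assume $R(p)$ contains a target $v$. The set has diameter $O(e_i\log k)$, so all $u,u'$ in it satisfy $\varphi(u,v)-\psi(u',v)>4e_i$. By (7) and $r/\Lambda\le e_i$, no $q\in Z_i$ has $d(u,q),d(q,u')\le r/\Lambda$. Hence only $\tilde O(1/p_i)$ nodes $q\in U_i$ have this property. Since $i\xi<\Delta$, we have $1/p_i=k^{a-b-i\xi}$.

*Output.* Put $Z=Z_I$ and $U^*=U_I$, and choose $e_0$ so that $e_I\le m/2$. If $u,u'$ lie in a pivot-free set, no $q\in Z$ has $d(u,q),d(q,u')\le r/\Lambda$. This gives (b), because $1/p_I\le k^{\Phi(X,Y-c)}$.

For (c), go through the levels in increasing order. At level $i$, refine the unassigned segments by the split that Lemma 2.4 gives for the whole path and the functions of level $i$. There are then $\tilde O(\Lambda^{i+1})$ segments, each inside a set of the cover. All their core nodes are in $U_i$. A segment with a node that is expensive at level $i$ therefore lies in a part of level $i$, and we assign it. The remaining segments have all their core nodes in $U_{i+1}$.

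**Case 2: $\Delta>b$.** Put $Z=Z_0$, $U^*=\emptyset$ and $I=b/\xi$. Then (b) is trivial.

Let $\|\cdot\|$ be defined by the $2|Z|$ label functions. For $0\le h\le1/\xi$ let $m_h=4e_0(\log k)^{2h}$. Take an $m_h$-cover, and let $D_h=\Theta(m_h\log k)$ bound the diameters of its sets. Let $D^*=D_{1/\xi}$, and choose $e_0$ so that $3m_0+4D^*\le m/2$. Let $y_0$ be a sufficiently large constant times $k^{a-b}\log k$, and let $y_i=y_0/\Lambda^i$. As $\Delta>b$ implies $a>2b$, we have $y_i\ge2$ for $i\le I$.

*Parts.* For each set $S$ of each cover and each $0\le i\le I$, repeat the following $O(\log k)$ times. Sample $U_0\cap S$ with probability $1/y_i$, declare the sample reached at time $0$, and search within $S$ until time $m_0/2$. The unreached nodes of $S\cap W$ form a part of level $i$.

Each node lies in $\tilde O(1)$ of the sets $S$, so the budget and the overlap bound are met. The searched graph contains the instance of the part. In it, an unreached node is at distance more than $r/\Lambda$ from the sample. So only $\tilde O(y_i)$ nodes of $U_0\cap S$ reach that node within distance $r/\Lambda$. This proves (a).

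*Splitting a path.* It suffices to prove (c) for a path $P$ of weight at most $m_0/4$. Split $P$ by Lemma 2.4 with margin $m_0$ into $\tilde O(k^b)$ segments. Since $b=O(c_0)$, we may assume there are at most $k$ of them. Make them, in order, the leaves of a $\Lambda$-ary tree with all leaves at depth $1/\xi$.

Each tree node is a subpath of $P$. Call a subpath at height $h$ *calm* if it lies within $\|\cdot\|$-distance $m_h$ of its first node. Leaves are calm, so the calm subpaths without a calm proper ancestor split $P$. For such a segment $J$ at height $h$, let $S_J\supseteq J$ be a set of the $m_h$-cover, let $v_J$ be the last node of $J$, and let
$$N_J=\{x\in U_0\cap S_J:\ d(x,v_J)\le m_0\}.$$

*Claim 1: each node lies in $O(\Lambda)$ of the sets $N_J$.* Suppose $x\in N_J\cap N_{J'}$, where both segments have height $h$. Then $\|v_J-v_{J'}\|\le2D_h$. Along $P$ each label function is monotone up to an error of $m_0/2$. So any two nodes between $v_J$ and $v_{J'}$ are within $\|\cdot\|$-distance $2D_h+m_0\le m_{h+1}$. Every subpath of height $h+1$ between them is therefore calm. Parents of segments are not calm, so the segments $J$ of height $h$ with $x\in N_J$ have at most two distinct parents. There are $O(1)$ heights, and the claim follows.

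*Claim 2: $|\bigcup_JN_J|\le y_0$.* Say that $q\in U_0$ *separates* $x$ from $v$ if
$$|\bar d(q,x)-\bar d(q,v)|>2D^*\quad\text{or}\quad|\bar d(x,q)-\bar d(v,q)|>2D^*.$$
If $\|x-v\|\le D^*$, no pivot separates them, so only $O(p_0^{-1}\log k)$ nodes do. Call $q\in U_0$ a *bridge* if its distance from the first node of $P$ and its distance to the last node of $P$ are both at most $m/2$. Since $P$ is pivot-free, no pivot is a bridge, so there are $O(p_0^{-1}\log k)$ bridges.

For each non-bridge $x$ in the union, fix a segment $J$ with $x\in N_J$ and put $v_x=v_J$. Take two such nodes $x,x'$, with $v_x$ not after $v_{x'}$. Then $d(x,v_{x'})\le2m_0$. If $x$ does not separate $x'$ from $v_{x'}$, then $d(x,x')\le2m_0+2D^*$. If also $x'$ does not separate $x$ from $v_x$, then $d(v_x,x')\le2m_0+4D^*$. Together with $d(x',v_{x'})\le m_0$, this would make $x'$ a bridge.

So one of the two separations holds for every pair. If the union has $\nu$ non-bridges, then $\binom\nu2\le\nu\cdot O(p_0^{-1}\log k)$. This proves the claim.

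*Assigning the segments.* Give $J$ the largest level $i\le I$ with $|N_J|\le y_i$. By the claims, $\sum_J|N_J|=O(\Lambda y_0)$. Hence $O(\Lambda^{i+2})$ segments get level $i<I$. At most $\tilde O(k^b)=\tilde O(\Lambda^I)$ get level $I$.

A sample for $(S_J,i)$ misses $N_J$ with probability at least $1/4$. The set $N_J$ depends only on $(S_J,v_J)$, so for all paths simultaneously, some repetition misses it. In that repetition no node of $J$ is reached, since by soundness its origin would lie in $N_J$. So $J$ lies in a part of level $i$, and (c) follows. ∎

### 4.3 Searching with the Index

Let $H'$ be a spanning subgraph of $H$ that contains $\mathrm{Pub}(\mathcal D)$. It is an instance with the same blocks. Let $(X',Y')\succeq(X,Y-c)$ be a mode with $Y'\le Y-\xi$. We describe the search on $H'$ in this mode. The reverse of $H'$ is treated symmetrically, since the guarantees of Lemmas 4.1 and 4.2 are invariant under reversal.

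**The instance of a pivot-free set.** For a cluster $W$ and a pivot-free set $A\subseteq W$, we define an instance $\hat H_A$ from disjoint *components*:

- The *base* is $H'|A$ without the core nodes outside $U^*$. It keeps its blocks, and its core $U^*\cap A$ is the core of $\hat H_A$.
- Each part $S$ of $W$ gives a copy of the spanning subgraph of $H_S$ whose edges lie in $H'[A]$ or in $\mathrm{Pub}(\mathcal D_S)$. This copy is a single new block with index $\mathcal D_S$.

A *representative* of $v\in A$ is its copy in the base or in the component of a part that contains $v$. For every edge $(u,v)$ of $H'[A]$, add an edge from each representative of $u$ to each representative of $v$ in a different component. Its weight is $w(u,v)$ plus the radii of the new blocks that it leaves and enters. Only representatives of live nodes of $H'$ are live.

**Lemma 4.3.** *The graph $\hat H_A$ is an instance of radius $r$ that satisfies the hypotheses of Lemma 3.1 for $(X',Y')$. Its paths project to walks in $H'$ of no larger weight. Every path $P$ in $H'[A]$ of weight at most $r$ is the projection of a path of weight $w(P)+\tilde O(r/\Lambda)$.*

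*Proof.* Edges that enter or leave a new block are heavy enough by construction. Consider an edge with exactly one end in an old block $C$ of the base. Either its projection has exactly one end in $C$, or its other end is a copy of a node of $C$ in some $H_S$. In the second case the radius of $\mathcal D_S$ is at least $r_C$. In both cases the weight is at least $r_C$.

All edges project into both $H'$ and $Q$. By Lemma 4.2(b), the core has thickness $k^{\Phi(X,Y-c)}\le k^{\Phi(X',Y')}$ at distance $r/\Lambda$. By the hypothesis on $H$ and by Step 4, $\hat H_A$ is $(X,Y-c)$-fast up to $Y-\xi$. Hence it is $(X',Y')$-fast up to $Y'$.

Split $P$ as in Lemma 4.2(c). Map a segment assigned to a part of level $i$ into the component of that part, except for its nodes in blocks of radius greater than $r_i$. Map all other nodes into the base. Such blocks have radius at least $\Lambda r_i$, so $P$ leaves them at most $r/(\Lambda r_i)=\Lambda^{i+2}$ times. The new path therefore visits components of level $i$ only $\tilde O(\Lambda^{i+2})$ times. Each visit adds weight at most $2r_i=2r/\Lambda^{i+3}$, and there are $O(1)$ levels. ∎

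**The search.** Choose $B=O(\log k)$ such that every range $\{0,\dots,\iota\}$ within the horizon is a disjoint union of at most $B$ dyadic intervals. For a cluster $W$, a node $v\in W$ and $0\le j\le B$, let
$$\kappa_j(v)=\Big\lceil\tfrac1m\max\{t(q):q\in Z,\ \lambda(v,q)\le(j+1)m\}\Big\rceil,$$
where an empty maximum is $0$. For a dyadic interval $L$ of non-negative integers with largest element $\iota$, let
$$A_{j,L}=\{v\in W:\ \kappa_j(v)\in L,\ t(v)>(\iota+1)m\}.$$
Everyone knows this set at time $(\iota+1)m$. Let $\eta'=1/\operatorname{polylog}k$ be fixed below. We run the following jointly.

1. Relax the edges of $\mathrm{Pub}(\mathcal D)$ without delay. This needs no communication.
2. Run $\mathrm{Relax}(\Theta(\eta'r))$.
3. For each cluster and each non-empty $A=A_{j,L}$, at time $(\iota+1)m$, build an index of accuracy $\eta'$ for $\hat H_A$ by Lemma 3.1 in mode $(X',Y')$. From then on run its search, treating a node and its copies as reached together.

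Each $A_{j,L}$ is pivot-free. Indeed, suppose $u,v\in A_{j,L}$ and $\lambda(u,q),\lambda(q,v)\le m$. Then $t(q)\le\iota m$, and item 1 gives $t(v)\le(\iota+1)m$, a contradiction. So item 3 is justified by Lemma 4.3 and $Y'<Y$. Each of these constructions uses new random bits, drawn after its instance is determined. The search is sound by Lemma 4.3.

**Lemma 4.4.** *Suppose $(B+2)m<r$. On a path $P$ in $H'[W]$ of weight at most $r$, the delay is at most*
$$(B+5)m+O(Br/m)\cdot\big(\eta'r+\tilde O(r/\Lambda)\big).$$

*Proof.* Let $P$ start at $u$. For $v$ on $P$ let $T(v)$ be $t(u)$ plus the weight of $P$ up to $v$. If $\lambda(v,q)\le(B+1)m$, then
$$\lambda(u,q)\le T(v)-t(u)+(B+2)m<2r.$$
By item 1, $t(q)\le T(v)+(B+2)m$. Thus, for all $j$,
$$m\,\kappa_j(v)\le T(v)+(B+3)m.\tag{8}$$

Let $u'$ be the last node of $P$ with $t(u')\le T(u')+(B+5)m$. Split the part of $P$ after $u'$ into $O(r/m)$ pieces of weight at most $m/2$. Consider one piece, with first node $v_1$, and put $\iota^*=\lfloor T(v_1)/m\rfloor+B+4$. By (8) and the choice of $u'$, every node $v$ of the piece satisfies
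$$\kappa_j(v)\le\iota^*\qquad\text{and}\qquad t(v)>(\iota^*+1)m.$$

Partition $\{0,\dots,\iota^*\}$ into at most $B$ dyadic intervals, numbered from left to right. Let $f_j(v)$ be the number of the interval that contains $\kappa_j(v)$. If $v'$ equals or precedes $v$ in the piece, then $\lambda(v',q)\le\lambda(v,q)+m$ for every pivot $q$. Hence $\kappa_{j-1}(v)\le\kappa_j(v')$, and Lemma 2.3 applies.

The piece therefore splits into at most $B$ segments, each inside one set $A_{j,L}$. The search for that set starts before any node of the segment is reached. By Lemma 4.3 and (2), the delay on the segment is $O(\eta'r)+\tilde O(r/\Lambda)$. Each joint has delay $O(\eta'r)$ by item 2. Adding the delay up to $u'$ gives the bound. ∎

*Proof of Lemma 3.3.* The recursive calls are valid by Lemma 3.2, Lemma 4.2(a) and the remarks after (4). Each of them divides the radius by at least $\Lambda$, so the recursion has constant depth.

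*Cost of construction.* Each node lies in $\tilde O(1)$ clusters and parts. So the graphs $Q$ and $H_S$ have $\tilde O(|H|)$ live nodes in total. We treat all clusters in parallel, and then all parts in parallel. Lemmas 4.1 and 4.2 and induction give the claimed rounds and volume.

*Cost of a search.* Within a cluster, each node lies in $O(\log^2k)$ sets $A_{j,L}$ over the entire search. So the instances $\hat H_A$ have $\tilde O(|H'|)$ live nodes in total. Building and searching them has volume $\tilde O(k^{X'}|H'|)$. Their searches run in mode $(X',Y')$. Their constructions take place in parallel at multiples $\theta$ of $m$ and need $\tilde O(k^{Y'+\epsilon})$ rounds. The mode allows this, because there $\gcd(\theta,r)\ge m=r/\operatorname{polylog}k$.

*Accuracy.* By Lemma 4.1, any path $P$ splits into $O((1+w(P)/r)\log k)$ segments to which Lemma 4.4 applies. Given $\eta$, first choose $m$ and then $\eta'$ so that the delay per segment and joint is at most $\eta r/\log^2k$. The terms $\tilde O(r/\Lambda)$ are negligible for large $k$. This gives (2).

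The remaining accuracies are chosen in order. By Lemma 3.1, $\eta'$ determines the accuracy needed from the indexes $\mathcal D_S$. The choice of $m$ determines the accuracy needed from $\mathcal A$. Each of these constructions requires some inverse polylogarithmic accuracy from the blocks of $H$, and $\eta^*$ is the least of these requirements.

Both inductions have constant depth. Hence all graph sizes and the number of random events are polynomial, and all overheads are polylogarithmic. ∎

## 5 CONGEST Model Implementation

*Proof of Theorem 1.2.* Round $\mu+\epsilon$ and $\rho+\epsilon$ up to multiples $X$ and $Y$ of $\xi$. The function $F$ is concave and homogeneous (Appendix B), so it is superadditive. Hence
$$\Phi(X,Y)\ge(1-2\epsilon)\big(F(\mu,\rho)+F(\epsilon,\epsilon)\big)\ge(1-2\epsilon)(1+8\epsilon)\ge1.$$
Lemma 3.1 therefore applies to any $k$-node graph with weights as in Section 2.2, viewed as an instance without blocks.

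This solves the following *additive problem*. We are given non-negative weights and commonly known offsets $o(u)\in[0,M]$. For all $v$ we must find an upper estimate of $\min_u(o(u)+d(u,v))$ with error at most $\eta M$, where $\eta=1/\operatorname{polylog}k$.

To solve it, delete the edges heavier than $M$. Round weights and offsets up to positive multiples of $\eta M/(4k)$, and rescale this unit to $k^5$. Build an index whose radius is of the order of the rescaled $M$, with accuracy a small constant times $\eta$. Run one search, declaring each node reached at its offset. This takes $\tilde O(k^{\rho+3\epsilon})$ rounds and volume $\tilde O(k^{1+\mu+2\epsilon})$.

By Lemma A.1, $O(\log^2k)$ additive problems give exact distances. Finally, replace $\epsilon$ by $\epsilon/4$. ∎

*Proof of Theorem 1.1.* We first check the claims about $\tau$. Let $1/4\le\delta\le2/3$. The expression $F(2\tau-1,\tau-\delta)-(1-\tau)$ increases strictly with $\tau$. It is at most $0$ at $\tau=\max(1/2,\delta)$. It is at least $0$ at $\tau=\frac25(1+\delta)$, because $F(X,Y)\ge X+2Y$. The latter inequality is strict for $X,Y>0$. So $\tau(\delta)$ is well defined, and it is less than $\frac25(1+\delta)$ when $1/4<\delta<2/3$.

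The defining equation shows that $\tau(\delta)$ is non-decreasing and that $\tau(\delta)-\delta$ is non-increasing. Hence $\tau(\delta)-\max(1/2,\delta)$ is largest at $\delta=1/2$, where it equals
$$\frac{1}{2\big(1+(1+\sqrt[3]2)^3\big)}<0.0399.$$

For the algorithm, compute a breadth-first search tree, which gives $D$ up to a factor of two. Suppose $1/4\le\delta\le2/3$, and put
$$\tau=\tau(\delta),\qquad\mu=\frac{2\tau-1}{1-\tau},\qquad\rho=\frac{\tau-\delta}{1-\tau}.$$
Then $F(\mu,\rho)=1$. Apply Theorem 2.1 with $h=\lceil n^\tau\rceil$. After padding, the skeleton graph has $k=\tilde\Theta(n^{1-\tau})$ nodes, with $k\ge n^{1/3}$. Run the protocol of Theorem 1.2 on it.

A blackboard round with $V$ words is simulated in $O(V+D)$ broadcast rounds by pipelining over the tree. The total number of rounds is
$$\tilde O\big(h+n/h+k^{1+\mu+\epsilon}+Dk^{\rho+\epsilon}\big)=O(n^{\tau+\epsilon}).$$
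For $\delta<1/4$ use the parameters of $\delta=1/4$, and for $\delta>2/3$ use those of $\delta=2/3$. The same expression is then $O(n^{\max(1/2,\delta)+\epsilon})$.

It remains to supply the shared randomness, which we do by Newman's argument [New91]. Stop the protocol if it exceeds its bounds, and count this as a failure. There are $2^{\operatorname{poly}(k)}$ inputs. By Hoeffding's inequality and a union bound, there is a list of $\operatorname{poly}(k)$ random strings such that every input fails on only a polynomially small fraction of them. Each node computes the first such list locally, and the root broadcasts a random position in it. ∎

## 6 Conclusion and Discussion

For polynomially bounded non-negative integer weights, the largest gap between the randomized upper bound for exact SSSP and $\sqrt n+D$ drops from $n^{0.1+o(1)}$ to $O(n^{0.04})$. The gain comes from building part of the index after the search has revealed which nodes matter.

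We do not enlarge the range of diameters for which the lower bound is matched. Within our framework, matching it for some $\delta>1/4$ would require a blackboard protocol with volume $k^{1+o(1)}$ and $k^{1/2-\Omega(1)}$ rounds. Also, our polylogarithmic factors grow quickly as $\epsilon$ decreases, and we have made no attempt to limit local computation. We leave open whether the same trade-off holds for streaming or parallel algorithms.

## Appendix

### A From Additive Error to Exact Distances

The next lemma is the smoothing argument of [RHM+23] followed by the scaling of [KS97]. We include a proof to show that it works on the blackboard.

**Lemma A.1.** *Exact SSSP with polynomially bounded non-negative integer weights reduces to $O(\log^2k)$ additive problems on $k$ nodes with $\eta=\Omega(1/\log k)$.*

*Proof.* Add an edge from $s$ to every other node, heavier than any simple path. Then all distances from $s$ are at most some $\Gamma=\operatorname{poly}(k)$. We show how to halve $\Gamma$.

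We maintain a commonly known function $f\ge d(s,\cdot)$ with $f(s)=0$ and
$$f(v)\le f(u)+K\,d(u,v)+E\qquad\text{for all }u,v.$$
Initially $K=1$, $E=\Gamma$, and $f=\Gamma$ outside $s$. In each of $N=O(\log k)$ iterations we halve $E$ and add $1/N$ to $K$. At the end $K\le2$ and $E<1/(2k)$.

For one iteration let $f^*(v)=\min_u\big(f(u)+(K+1/N)\,d(u,v)\big)$. Since $f^*(v)\le f(v)$, a minimizer $u$ has $d(u,v)\le NE$ and $f(u)\le f(v)$. By the invariant, $f$ stays within $3NE$ of $f(u)$ on a shortest $u$–$v$ path. With $M=7NE$, that path lies in a slab $\{x:jM\le f(x)<(j+2)M\}$ for some integer $j$.

The slabs with even $j$ are disjoint, and so are those with odd $j$. Solve one additive problem for each parity. Keep only the edges inside slabs, multiply their weights by $K+1/N$, and use the offsets $f-jM$. Add $jM$ back and take the minimum of both results and $f$. This yields $f'$ with $f^*\le f'\le f^*+E/2$ and $f'(s)=0$, which satisfies the new invariant.

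After the last iteration, choose $x\in[1,2)$ such that no value $f(v)+x$ lies within $E$ below an even integer. This is possible because $kE<1$. Put $\pi=\lfloor(f+x)/2\rfloor$. Then $\pi(s)=0$, $\pi\ge d(s,\cdot)/2$, and $\pi(v)\le\pi(u)+w(u,v)$ on every edge.

The weights $w(u,v)+\pi(u)-\pi(v)$ are non-negative integers. Under them, the distances from $s$ are $d(s,\cdot)-\pi\le\Gamma/2$. After $O(\log k)$ repetitions all distances are zero, and the original distances are the sum of the functions $\pi$. ∎

### B Construction of the Potential Function

*Proof of Lemma 2.2.* First consider $F$ itself.

- For $X\ge Y$ we have $z=(X/Y)^{2/3}\ge1$ and $\beta=(1+\sqrt z)^2$. The left side of (3) minus $z$ equals $-(x-\sqrt z)^2$.
- For $X\le Y$ we have $z=\sqrt{X/Y}\le1$ and $\beta=2+2z$. The left side of (3) minus $z$ equals $-(1-x)(z-x)$.

The values and gradients of the two branches agree at $X=Y$, and $\beta$ increases with $X/Y$. As $F$ is homogeneous, it is concave, and it is continuously differentiable off the axes. It satisfies (3) with "$\le$". Multiplying $F$ by $1-\epsilon$ keeps $z$ and lowers $\beta$, so $(1-\epsilon)F$ satisfies (3) strictly.

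For a small $\sigma>0$ put
$$\Phi=(1-\epsilon)\,X^\sigma Y^\sigma F^{1-2\sigma}.$$
Up to the constant factor, this is a weighted geometric mean of concave, non-decreasing, homogeneous functions, so it has these properties too. It vanishes on the axes. Its derivative is
$$\partial_X\Phi=(1-\epsilon)\Big(\frac{XY}{F^2}\Big)^\sigma\Big(\sigma\frac FX+(1-2\sigma)\,\partial_XF\Big),$$
and similarly for $Y$. Note that $XY\le F^2$.

As $Y/X\to0$, both $F/X$ and $\partial_XF$ tend to $1$. So $\partial_X\Phi\le1$ when $Y/X$ is below a threshold that depends only on $\epsilon$. There $\beta\le z$, and (3) holds.

As $X/Y\to0$, both $F/Y$ and $\partial_YF$ tend to $2$. So $\partial_Y\Phi\le2$ when $X/Y$ is below such a threshold. There the left side of (3) is at most $(1-z-x)x$, which is less than $z$.

On the remaining compact range of ratios, $\nabla\Phi$ converges uniformly to $(1-\epsilon)\nabla F$ as $\sigma\to0$. Also, $\Phi$ converges uniformly to $(1-\epsilon)F$ on $[\epsilon,2]^2$. A sufficiently small $\sigma$ therefore gives all the claims. ∎
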